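\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathrm{argmin}\,}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\tx}{\tilde x}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{A Sharp Lipschitz-Free Convergence Rate for the\\ Average Curvature Accelerated Composite Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the convergence rate of the AC-ACG method of Liang and Monteiro for nonconvex smooth composite optimization. The curvature estimate $M_k$ of this method is $1/\alpha$ times the mean of the curvatures seen so far, subject to a floor. Its known rates, however, also depend on a global curvature bound and on the fluctuation of $\{M_k\}$. We remove both dependences without changing the iteration. For every $\alpha<0.45$, the smallest squared residual after $k$ iterations is $\cO(M_k^2D_k^2/k^2+m_kM_kD_k^2/k)$, where the diameter $D_k$ and the lower curvature $m_k$ are measured on the iterates. No Lipschitz constant is needed, either as an input or as an assumption. We also obtain a rate for every $\alpha<0.9$ that covers the practical AC variant, whose analysis was left open. Finally, lower bounds show that the resulting complexity is exact and that $0.45$ is a true threshold: uniformly in the floor, the worst-case exponent of the inverse tolerance is $\max\{2,\,0.9/(0.9-\alpha)\}$.
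\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the nonconvex smooth composite optimization (N-SCO) problem
\begin{equation}\label{eq:prob}
\min\{\phi(z):=f(z)+h(z):z\in\R^n\},
\end{equation}
in which $h$ is proper, closed and convex, and $f$ is differentiable on $\dom h$ but need not be convex.

Accelerated composite gradient (ACG) methods for \eqref{eq:prob} are built from the step
\begin{equation}\label{eq:step}
y(\tx;M):=\argmin\Big\{\ell_f(u;\tx)+h(u)+\frac M2\|u-\tx\|^2:u\in\R^n\Big\},
\end{equation}
where $\ell_f(u;\tx):=f(\tx)+\inner{\nabla f(\tx)}{u-\tx}$. Most of them use a Lipschitz constant or a line search to ensure that $M$ dominates the curvature
\[
\cC(y;\tx):=\frac{2[f(y)-\ell_f(y;\tx)]}{\|y-\tx\|^2}
\]
at $y=y(\tx;M)$. The AC-ACG method of Liang and Monteiro \cite{LM21} instead uses the estimate $M_k$ given by $1/\alpha$ times the mean of the past curvatures, and never repeats an iteration. Theorem~2.1 of \cite{LM21} shows that its residuals $v_i\in\nabla f(y_i^g)+\partial h(y_i^g)$ satisfy, for $k\ge12$,
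\begin{equation}\label{eq:old}
\min_{1\le i\le k}\|v_i\|^2=\cO\left(\frac{M_k^2D^2}{\gamma k^2}+\frac{\theta_k\bar mM_kD^2}{k}\right),
\qquad \theta_k:=\max_{0\le i\le k}\frac{M_k}{M_i}.
\end{equation}
Here $D$ is the diameter of $\dom h$ and $\bar m$ is the lower curvature of $f$. The result requires a known Lipschitz constant $M$ of $\nabla f$, a floor $M_k\ge\gamma M$ with $\gamma\in(0,1)$, and $\alpha=\Theta(\gamma)$. Since $M_k/\gamma\ge M$, the global constant is still present in \eqref{eq:old}. Moreover, lowering the floor forces the multiplier $1/\alpha$ to grow. The experiments in \cite{LM21} use $\alpha$ between $0.1$ and $1$ and $\gamma$ as small as $10^{-6}$, and are not covered by \eqref{eq:old}.

This paper proves that the same iteration, with any positive floor and any $\alpha<0.45$, satisfies
\begin{equation}\label{eq:new}
\min_{1\le i\le k}\|v_i\|^2=\cO\left(\frac{M_k^2D_k^2}{k^2}+\frac{m_kM_kD_k^2}{k}\right),
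\end{equation}
where $D_k\le D$ and $m_k\le\bar m$ are measured on the iterates. Both $\gamma$ and $\theta_k$ have disappeared, and \eqref{eq:new} holds even if $\nabla f$ is not Lipschitz continuous or $\dom h$ is unbounded. Three further results complete the analysis. First, we give a rate for all $\alpha<0.9$ that includes the AC variant, whose analysis is posed as an open problem in Section~6 of \cite{LM21}. Second, under the assumptions of \cite{LM21}, the left hand side of \eqref{eq:new} is $o(1/k)$ on each fixed instance if $\alpha<0.9$, and the whole sequence $\{v_k\}$ tends to zero for every $\alpha>0$. Third, lower bounds show that neither term of \eqref{eq:new} can be dropped and that \eqref{eq:new} fails for every $\alpha\in(0.45,0.9)$.

The proof has two main ingredients. An iteration in which $M_k$ is too small moves the iterate only slightly, but it can raise $\phi$ by an amount that no observed curvature controls. We therefore measure progress by a Lipschitz continuous lower envelope of $\phi$. Also, such iterations can form long runs, so we apply this estimate only up to an index that minimizes $M_j/j$. A fixed fraction of the iterations preceding that index turn out to have a large enough $M_i$.

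{\bf Related works.}
The complexity analysis of ACG methods for \eqref{eq:prob} goes back to \cite{GL}. The closest successor of \cite{LM21} is AC-FISTA \cite{LM23}, whose rate is conditional on an assumption about the run. Line search free methods based on the largest observed curvature are studied in \cite{LLX,YI}, and another adaptive rule appears in \cite{YMYZ}. The best worst-case bounds in terms of global constants come from inexact proximal point methods \cite{Kong,KMM,LOZ}. Section~\ref{sec:comp} gives a more detailed comparison.

Some of our tools have known antecedents. Our potential function combines the Pasch--Hausdorff envelope \cite[Example 9.11]{RW} with the Moreau envelope. The use of the latter as a potential for weakly convex problems is due to Davis and Drusvyatskiy \cite{DD}. Our lower bounds use a chain function in the spirit of \cite{CDHS} and interpolation of a prescribed run in the spirit of \cite{CGT}.

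{\bf Definitions and notations.}
The Euclidean inner product and norm are $\inner\cdot\cdot$ and $\|\cdot\|$, and the maximum norm is $\|\cdot\|_\infty$. We write $t_+:=\max\{t,0\}$ and $\cO_1(\cdot):=\cO(1+\cdot)$. The normal cone of a convex set $X$ at $x$ is $N_X(x)$.

{\bf Organization of the paper.}
Section~\ref{sec:main} recalls the method and states our results, and Section~\ref{sec:comp} relates them to earlier ones. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} lists the remaining questions. A continuity argument is deferred to the appendix.

\section{The AC-ACG method and its convergence rate}\label{sec:main}

This section gives our assumptions, the method, and the main results. The standing assumptions are:
\begin{itemize}
\item[(A1)] $h:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and convex;
\item[(A2)] $f$ is differentiable on $\dom h$.
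\end{itemize}
Let $D$ be the diameter of $\dom h$, and let $\bar m$ and $\bar M$ be the least nonnegative constants such that
\[
f(u)\ge\ell_f(u;u')-\frac{\bar m}2\|u-u'\|^2,\qquad
\|\nabla f(u)-\nabla f(u')\|\le\bar M\|u-u'\|\qquad\forall u,u'\in\dom h.
\]
These three quantities are finite in \cite{LM21}. Here they may be infinite unless stated otherwise.

The method below is that of \cite{LM21}, with its parameters left free.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

AC-ACG

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Choose $\alpha,\mu,M_0>0$, $\hat\rho\ge0$ and $y_0\in\dom h$, and put $A_0=0$, $x_0=y_0$, $k=0$;
\item[1.] compute
\[
a_k=\frac{1+\sqrt{1+4M_kA_k}}{2M_k},\qquad A_{k+1}=A_k+a_k,\qquad \tx_k=\frac{A_ky_k+a_kx_k}{A_{k+1}};
\]
\item[2.] compute $y^g_{k+1}=y(\tx_k;M_k)$ and
\begin{align}
x_{k+1}&=\argmin\Big\{a_k[\ell_f(u;\tx_k)+h(u)]+\frac12\|u-x_k\|^2:u\in\R^n\Big\},\label{eq:x}\\
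v_{k+1}&=M_k(\tx_k-y^g_{k+1})+\nabla f(y^g_{k+1})-\nabla f(\tx_k);\nonumber
\end{align}
\item[3.] if $\|v_{k+1}\|\le\hat\rho$, {\bf stop} with $(y^g_{k+1},v_{k+1})$; otherwise, compute
\[
r_k=\|y^g_{k+1}-\tx_k\|,\qquad L_k=\frac{\|\nabla f(y^g_{k+1})-\nabla f(\tx_k)\|}{r_k},
\]
\begin{equation}\label{eq:M}
C_k=\begin{cases}\max\{\cC(y^g_{k+1};\tx_k),L_k\}&\text{(rule I)},\\
\max\{\cC(y^g_{k+1};\tx_k),0\}&\text{(rule II)},\end{cases}
\qquad
M_{k+1}=\max\Big\{\mu,\frac{\sum_{i=0}^kC_i}{\alpha(k+1)}\Big\};
\end{equation}
\item[4.] put
\[
y_{k+1}=\begin{cases}y^g_{k+1}&\text{if }C_k\le0.9M_k,\\
y^b_{k+1}:=(A_ky_k+a_kx_{k+1})/A_{k+1}&\text{if }C_k>0.9M_k,\end{cases}
\]
increase $k$ by one, and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

As in \cite{LM21}, iteration $k$ is called good if $C_k\le0.9M_k$ and bad otherwise. The two index sets are denoted by $\cG$ and $\cB$. Bound \eqref{eq:old} concerns rule I with
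\begin{equation}\label{eq:orig}
M_0=\mu=\gamma M,\qquad M\ge\bar M,\qquad \alpha=\frac{0.9}8\Big(1+\frac1{0.9\gamma}\Big)^{-1}<0.054.
\end{equation}
The practical variants ACT and AC of \cite{LM21} use rules I and II, respectively, with larger values of $\alpha$.

Suppose that the method does not stop in its first $k$ iterations. Let $D_k$ be the diameter of $\{x_0,\dots,x_k,y_1^g,\dots,y_k^g\}$, and let $m_k$ be the least nonnegative number such that
\begin{equation}\label{eq:mk}
f(y^g_l)\ge\ell_f(y^g_l;\tx_i)-\frac{m_k}2\|y^g_l-\tx_i\|^2\qquad(0\le i<k,\ 1\le l\le k).
\end{equation}
Both numbers are finite. All iterates lie in the convex set $\dom h$, so $D_k\le D$ and $m_k\le\bar m$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Suppose that AC-ACG with rule I and $\alpha<0.45$ does not stop in its first $k\ge2$ iterations. Then:
\begin{itemize}
\item[(a)] $v_i\in\nabla f(y_i^g)+\partial h(y_i^g)$ for $1\le i\le k$;
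\item[(b)] we have
\[
\min_{1\le i\le k}\|v_i\|^2=\cO\left(\frac{M_k^2D_k^2}{k^2}+\frac{m_kM_kD_k^2}{k}\right).
\]
The hidden constant depends only on $\alpha$, and is absolute for $\alpha\le0.4$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:old}. It is a special case of the next result, which treats both rules and all $\alpha<0.9$. Define
\begin{equation}\label{eq:R}
\nu_k:=\max_{1\le j\le k}\frac{1}{jM_j}\sum_{i=0}^{j-1}L_i,\qquad
R_k:=\max\Big\{\min_{0\le i<k}M_ir_i,\ \min_{1\le i\le k}\frac{\|v_i\|}{1+\nu_k}\Big\}.
\end{equation}
Thus $R_k$ controls both the norm $M_ir_i$ of the gradient mapping and the residual. We have $\nu_k\le\alpha$ under rule I, and $\nu_k\le\bar M/\mu$ under either rule.

\begin{theorem}\label{thm:gen}
Let $\alpha<0.9$, let $s\ge1$ satisfy $s>\alpha/(0.9-\alpha)$, and put
\begin{equation}\label{eq:delta}
\delta:=1-\Big(\frac{\alpha(s+1)}{0.9s}\Big)^{s/(s+1)}\in(0,1).
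\end{equation}
There is a constant $c=\cO(\delta^{-7})$, depending only on $\delta$, such that if AC-ACG with either rule does not stop in its first $k\ge2$ iterations, then
\begin{equation}\label{eq:gen}
k\le c\,\kappa_k^{s-1}\,\frac{M_kD_k}{R_k}\Big(1+\frac{m_kD_k}{R_k}\Big),
\qquad \kappa_k:=\min\Big\{\theta_k,\frac{cM_kD_k}{R_k}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:gen2}
R_k^2\le\frac{c^2\theta_k^{2s-2}M_k^2D_k^2}{k^2}+\frac{2c\,\theta_k^{s-1}m_kM_kD_k^2}{k}.
\end{equation}
\end{theorem}

Two comments on Theorem~\ref{thm:gen} are in order. First, if $\bar M$ and $D$ are finite, then $M_k$, $\theta_k$ and $\nu_k$ are bounded. Hence \eqref{eq:gen2} gives $\min_{i\le k}\|v_i\|^2=\cO(1/k)$ for the AC variant with any $\alpha<0.9$ and any floor. Second, the proof never uses formula \eqref{eq:x}. It therefore remains valid for the cheaper update of $x_{k+1}$ used in \cite{LM23}, provided that $C_k$ and $y_{k+1}$ are computed as above.

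The next result is an a priori complexity bound.

\begin{corollary}\label{cor:cmplx}
Let $\alpha$ and $s$ be as in Theorem~\ref{thm:gen}, let $\bar m$ and $D$ be finite, and let $\hat\rho>0$ and $L\ge0$ satisfy
\begin{equation}\label{eq:coarse}
\|\nabla f(u)-\nabla f(u')\|\le L\|u-u'\|+\alpha\hat\rho/5\qquad\forall u,u'\in\dom h.
\end{equation}
Then AC-ACG with rule I and $M_0=\mu$ stops within
\[
\cO_1\left(\Big(\frac{(L+\mu)D}{\hat\rho}\Big)^{s}\Big(1+\frac{\bar mD}{\hat\rho}\Big)\right)
\]
iterations, where the constant depends only on $\alpha$ and $s$. If $\alpha<0.45$, one may take $s=1$.
\end{corollary}

The method does not need to know $L$, and there is no penalty, not even a logarithmic one, for a small floor. Condition \eqref{eq:coarse} holds with $L=\bar M$ whenever $\bar M$ is finite, but it disregards small variations of the gradient however abrupt they are. It also holds with $L=H^{1/\omega}(\alpha\hat\rho/5)^{1-1/\omega}$ if $\nabla f$ is H\"older continuous with exponent $\omega\in(0,1]$ and constant $H$.

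On a fixed instance, more can be said.

\begin{theorem}\label{thm:asym}
Let $\bar M$ and $D$ be finite, and suppose that AC-ACG with either rule and $\hat\rho=0$ never stops. Then:
\begin{itemize}
\item[(a)] $v_k\to0$ for every $\alpha>0$;
\item[(b)] $\min_{1\le i\le k}\|v_i\|^2=o(1/k)$ for every $\alpha<0.9$.
\end{itemize}
\end{theorem}

Our last result shows that the worst-case bounds are sharp. Fix $0\le m\le L$ and $\hat D,\hat\rho>0$ with $L\hat D\ge\hat\rho$, and put
\[
P:=L\hat D/\hat\rho,\qquad Q:=m\hat D/\hat\rho.
\]
Let $N_\alpha$ be the supremum of the number of iterations of AC-ACG with rule I and $M_0=\mu$. The supremum is over all dimensions, all instances with $\bar M\le L$, $\bar m\le m$ and $D\le\hat D$, all initial points, and all $\mu\in(0,L]$.

\begin{theorem}\label{thm:lower}
The following estimates hold, with constants depending only on $\alpha$, $s$ and $s'$:
\begin{itemize}
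\item[(a)] if $\alpha<0.45$, then $N_\alpha=\Theta(P(1+Q))$;
\item[(b)] if $0.45\le\alpha<0.9$ and $0<s'<\alpha/(0.9-\alpha)<s$, then
\[
N_\alpha=\Omega\big(P^{s'}(1+Q)\big),\qquad N_\alpha=\cO\big(P^{s}(1+Q)\big).
\]
\end{itemize}
\end{theorem}

Since $M_k\le L/\alpha$ in this setting, statement (b) shows that Theorem~\ref{thm:main}(b) is false for every $\alpha\in(0.45,0.9)$. For $m>0$, the exponent of $1/\hat\rho$ in $N_\alpha$ is $\max\{2,0.9/(0.9-\alpha)\}$. It equals $9/4$ for $\alpha=0.5$ and $9/2$ for $\alpha=0.7$. This is consistent with \eqref{eq:gen2} because the hard instances use a very small floor, which depends on $\hat\rho$.

\section{Comparison with earlier convergence rates}\label{sec:comp}

This section compares our bounds with those known for three groups of methods.

{\bf Average curvature methods.}
For the parameters \eqref{eq:orig}, the complexity derived in \cite{LM21} is
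\[
\cO_1\Big(\frac{MD}{\gamma^{3/2}\hat\rho}+\frac{\bar mMD^2}{\gamma^3\hat\rho^2}\Big).
\]
For the same parameters, Theorem~\ref{thm:main} and the bound $M_k=\cO(M/\gamma)$ reduce both powers of $1/\gamma$ to one. For a fixed $\alpha<0.45$, the dependence on $1/\gamma$ disappears.

Theorem~2.2 of \cite{LM23} assumes that eventually at most a third of the iterations performed are bad (Condition A). This is verified there only when $\gamma=1$ or when $\alpha$ is at most the value in \eqref{eq:orig}. The resulting rate contains the global upper curvature, the ratio of $M_k$ to the harmonic mean of its predecessors, and a factor analogous to $1+\nu_k$. Theorem~\ref{thm:gen} needs no condition on the run. For $\alpha<0.45$, it retains only the last of these three quantities.

{\bf Maximum curvature methods.}
Theorem~2 of \cite{LLX} gives the bound $\cO(\hat L_k^2D^2/k^2+\bar m\hat L_kD^2/k)$ on the smallest squared gradient mapping of an auto-conditioned gradient method. Here $\hat L_k$ is the maximum of the initial estimate and the observed upper curvatures. The bound applies after a number of iterations that is logarithmic in the ratio of $\bar M$ to the initial estimate. Inequality \eqref{eq:gen2} with rule II and $s=1$ has the same form, with the mean in place of the maximum and without the initial phase. Both results replace $\bar m$ by a smaller quantity depending on the run, and these two refinements are not comparable.

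{\bf Methods with global guarantees.}
Proximal point methods \cite{Kong,KMM,LOZ} attain the leading term $\cO(\sqrt{\bar M\bar m}\,[\phi(y_0)-\inf\phi]/\hat\rho^2)$, and the method of \cite{GL} has a better lower order term than Corollary~\ref{cor:cmplx}. We do not improve these worst-case bounds. By Theorem~\ref{thm:lower}, no analysis of AC-ACG that is uniform in the floor can match them in general. They are, however, expressed through $\bar M$, which may exceed $M_k$ by an arbitrary factor or be infinite.

\section{Proofs of the upper bounds}\label{sec:upper}

This section has two subsections. The first proves Theorems~\ref{thm:main} and~\ref{thm:gen} and Corollary~\ref{cor:cmplx}. The second proves Theorem~\ref{thm:asym}. Throughout, $\tau_i:=a_i/A_{i+1}$.

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:gen}}

The first lemma collects facts that are essentially contained in Section~4 of \cite{LM21}.

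\begin{lemma}\label{lem:basic}
Whenever the quantities involved are defined:
\begin{itemize}
\item[(a)] $v_{i+1}\in\nabla f(y^g_{i+1})+\partial h(y^g_{i+1})$ and $\|v_{i+1}\|\le(M_i+L_i)r_i$;
\item[(b)] $iM_i\le jM_j$ for $1\le i\le j$;
\item[(c)] $\tau_i^2=1/(M_iA_{i+1})\le M_0/M_i$, and $\tau_i\le3/i$ for $i\ge1$;
\item[(d)] $\tx_i-y_i=\tau_i(x_i-y_i)$ and $y^b_{i+1}-y_i=\tau_i(x_{i+1}-y_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) follows from the optimality condition for \eqref{eq:step} and the triangle inequality. Statement (b) holds because $iM_i=\max\{i\mu,\sum_{l<i}C_l/\alpha\}$ and $C_l\ge0$. Statement (d) restates steps 1 and 4.

For (c), step 1 gives $A_{i+1}=M_ia_i^2$ and $A_{i+1}\ge A_1=1/M_0$, which proves the first claim. Moreover,
\[
\sqrt{A_{l+1}}-\sqrt{A_l}\ge\frac{a_l}{2\sqrt{A_{l+1}}}=\frac1{2\sqrt{M_l}}.
\]
Summing and using (b), we obtain
\[
\frac1{\tau_i}=\sqrt{M_iA_{i+1}}\ge\frac12\sum_{l=1}^i\sqrt{\frac{M_i}{M_l}}\ge\frac12\sum_{l=1}^i\sqrt{\frac li}\ge\frac i3.\qedhere
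\]
\end{proof}

The second lemma is the usual three-point inequality.

\begin{lemma}\label{lem:three}
Let $i\in\cG$, $u\in\dom h$ and $m\ge0$ satisfy $f(u)\ge\ell_f(u;\tx_i)-m\|u-\tx_i\|^2/2$. Then
\[
\phi(y^g_{i+1})+\frac{M_i}2\|u-y^g_{i+1}\|^2+\frac{M_ir_i^2}{20}\le\phi(u)+\frac{M_i+m}2\|u-\tx_i\|^2.
\]
\end{lemma}

\begin{proof}
Write $y=y^g_{i+1}$. Strong convexity of the objective in \eqref{eq:step} yields
\[
\ell_f(y;\tx_i)+h(y)+\frac{M_i}2r_i^2+\frac{M_i}2\|u-y\|^2\le\ell_f(u;\tx_i)+h(u)+\frac{M_i}2\|u-\tx_i\|^2.
\]
Since $i\in\cG$, we have $f(y)\le\ell_f(y;\tx_i)+0.45M_ir_i^2$. Combine these inequalities with the hypothesis on $u$.
\end{proof}

For the next three lemmas, fix $k\ge2$ such that the method does not stop in its first $k$ iterations. Given $\sigma>0$, our potential function is
\begin{equation}\label{eq:E}
E(x):=\min_{u\in Y}\Big\{\phi(u)+\sigma\|x-u\|+\frac{m_k}2\|x-u\|^2\Big\},\qquad Y:=\{y_1^g,\dots,y_k^g\}.
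\end{equation}
The following key result shows that a good step decreases $E$, however large $\phi(\tx_i)$ may be.

\begin{lemma}\label{lem:env}
For every $i\in\cG$ with $i<k$,
\[
E(y^g_{i+1})\le E(\tx_i)-\frac1{M_i}\min\Big\{\sigma^2,\frac{M_i^2r_i^2}{20}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $u\in Y$ attain the minimum defining $E(\tx_i)$, and put $d=\|u-\tx_i\|$ and $d'=\|u-y^g_{i+1}\|$. If $d-d'\ge\sigma/M_i$, then
\[
E(y^g_{i+1})\le\phi(u)+\sigma d'+\frac{m_k}2d'^2\le E(\tx_i)-\sigma(d-d')\le E(\tx_i)-\frac{\sigma^2}{M_i}.
\]
Suppose instead that $d-d'<\sigma/M_i$. Then
\[
\frac{M_i}2(d^2-d'^2)\le M_id(d-d')\le\sigma d.
\]
Because $y^g_{i+1}\in Y$, we have $E(y^g_{i+1})\le\phi(y^g_{i+1})$. By \eqref{eq:mk}, Lemma~\ref{lem:three} applies with $m=m_k$. Therefore
\[
E(y^g_{i+1})\le\phi(u)+\frac{m_k}2d^2+\frac{M_i}2(d^2-d'^2)-\frac{M_ir_i^2}{20}\le E(\tx_i)-\frac{M_ir_i^2}{20}.\qedhere
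\]
\end{proof}

Every other move of the method is short, so its effect on $E$ can be bounded by Lipschitz continuity.

\begin{lemma}\label{lem:sum}
For every $\sigma>0$ and $0\le l<j\le k$,
\[
\sum_{i\in\cG,\ l\le i<j}\frac1{M_i}\min\Big\{\sigma^2,\frac{M_i^2r_i^2}{20}\Big\}
\le(\sigma+m_kD_k)D_k\Big(1+\sum_{i=l}^{j-1}\tau_i\Big).
\]
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of $\{x_0,\dots,x_k\}\cup Y$. It has diameter $D_k$ and, by induction, contains $y_0,\dots,y_k$ and $\tx_0,\dots,\tx_{k-1}$. Each function in the minimum \eqref{eq:E} is $(\sigma+m_kD_k)$-Lipschitz on $K$, and hence so is $E$. Put $S:=(\sigma+m_kD_k)D_k$. By Lemma~\ref{lem:basic}(d), for $i<k$,
\[
E(\tx_i)\le E(y_i)+S\tau_i,\qquad E(y^b_{i+1})\le E(y_i)+S\tau_i.
\]
Use the first inequality and Lemma~\ref{lem:env} when $i\in\cG$, and the second when $i\in\cB$. Summing over $l\le i<j$ and noting that $E(y_l)-E(y_j)\le S$ proves the lemma.
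\end{proof}

It remains to find a range of indices with many good iterations. This is where the threshold on $\alpha$ arises.

\begin{lemma}\label{lem:record}
Let $s$ and $\delta$ be as in Theorem~\ref{thm:gen}, put $p=1/s$, and let $j$ minimize $M_i/i^p$ over $2\le i\le k$. Then:
\begin{itemize}
\item[(a)] $k\le j(M_k/M_j)^s$;
\item[(b)] if $j\ge8/\delta$, there is a set $I\subset\cG\cap[\delta j/4,j)$ with $|I|\ge\delta j/4$ such that
\[
M_i\le\frac{4M_j}\delta,\qquad L_i\le\frac{16\nu_kM_i}{\delta^2}\qquad\forall i\in I.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The choice of $j$ means that
\begin{equation}\label{eq:record}
M_i\ge(i/j)^pM_j\qquad(2\le i\le k).
\end{equation}
Taking $i=k$ gives (a).

For (b), let $b$ be the number of bad indices in $[2,j)$. By \eqref{eq:M} and \eqref{eq:record},
\[
\alpha jM_j\ge\sum_{i<j}C_i\ge0.9\sum_{i\in\cB\cap[2,j)}M_i
\ge\frac{0.9M_j}{j^p}\sum_{i=1}^bi^p\ge\frac{0.9M_j}{j^p}\,\frac{b^{1+p}}{1+p}.
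\]
In view of \eqref{eq:delta}, this says that $b\le(1-\delta)j$.

Let $I$ consist of the good indices $i\in[\delta j/4,j)$ with $L_i\le4\nu_kM_j/\delta$. Since $\sum_{i<j}L_i\le j\nu_kM_j$, at most $\delta j/4$ indices $i<j$ violate the last inequality. Since $\delta j/4\ge2$, at most $\delta j/4+1\le\delta j/2$ indices lie below $\delta j/4$, and these include $0$ and $1$. Hence
\[
|I|\ge j-(1-\delta)j-\delta j/4-\delta j/2=\delta j/4.
\]
For $i\in I$, Lemma~\ref{lem:basic}(b) gives $M_i\le4M_j/\delta$. Also, \eqref{eq:record} and $p\le1$ give $M_j\le4M_i/\delta$, which yields the bound on $L_i$.
\end{proof}

We can now assemble the proofs. No attempt is made to optimize the constants.

\medskip\noindent{\bf Proof of Theorem \ref{thm:gen}:}
Write $R=R_k$, which is positive because the method has not stopped. Note that $r_i\le D_k$ for $i<k$. Let $j$ be as in Lemma~\ref{lem:record}. We claim that, with $c=2\cdot10^6\delta^{-7}$,
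\begin{equation}\label{eq:claim}
R\le cM_jD_k,\qquad j\le c\,\frac{M_jD_k}R\Big(1+\frac{m_kD_k}R\Big).
\end{equation}

Suppose first that $j<8/\delta$. We have $M_{j-1}\le jM_j$ by Lemma~\ref{lem:basic}(b), and $L_{j-1}\le j\nu_kM_j$ by \eqref{eq:R}. So both $M_{j-1}r_{j-1}$ and $\|v_j\|/(1+\nu_k)$ are at most $jM_jD_k$. It follows that $R\le jM_jD_k$ and $j\le j^2M_jD_k/R$, which imply \eqref{eq:claim}.

Suppose next that $j\ge8/\delta$, and let $I$ be as in Lemma~\ref{lem:record}(b). For $i\in I$, Lemma~\ref{lem:basic}(a) gives $\|v_{i+1}\|\le16\delta^{-2}(1+\nu_k)M_ir_i$. Whichever term attains the maximum in the definition of $R$, we conclude that
\begin{equation}\label{eq:large}
M_ir_i\ge\delta^2R/16\qquad\forall i\in I.
\end{equation}
As $I$ is nonempty, $R\le64\delta^{-3}M_jD_k$, which is the first half of \eqref{eq:claim}.

Now apply Lemma~\ref{lem:sum} with $\sigma=\delta^2R/72$ and $l=\lceil\delta j/4\rceil$. By \eqref{eq:large} and $16\sqrt{20}<72$, the minimum in that lemma equals $\sigma^2$ for every $i\in I$. By Lemma~\ref{lem:basic}(c), $1+\sum_{i=l}^{j-1}\tau_i\le1+3j/l\le13/\delta$. Consequently,
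\[
\frac{\delta j}4\cdot\frac\delta{4M_j}\,\sigma^2\le\frac{13}\delta(\sigma+m_kD_k)D_k\le\frac{13}\delta(R+m_kD_k)D_k.
\]
Since $16\cdot13\cdot72^2<2\cdot10^6$, this is the second half of \eqref{eq:claim}.

Lemma~\ref{lem:record}(a) and \eqref{eq:claim} now give
\[
k\le c\Big(\frac{M_k}{M_j}\Big)^{s-1}\frac{M_kD_k}R\Big(1+\frac{m_kD_k}R\Big).
\]
The definition of $\theta_k$ and the first half of \eqref{eq:claim} show that $M_k/M_j\le\kappa_k$. This proves \eqref{eq:gen}. Finally, with $B:=c\,\theta_k^{s-1}M_kD_k/k$, inequality \eqref{eq:gen} implies
\[
R^2\le BR+Bm_kD_k\le R^2/2+B^2/2+Bm_kD_k,
\]
and \eqref{eq:gen2} follows. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}:}
Statement (a) is part of Lemma~\ref{lem:basic}(a). Since $\alpha<0.45$, we may take $s=1$ in \eqref{eq:gen2}. Under rule I we have $L_i\le C_i$, so $\nu_k\le\alpha$ and $\min_{i\le k}\|v_i\|\le2R_k$. This proves the bound in (b). If $\alpha\le0.4$, then $\delta\ge1-\sqrt{8/9}$, so the constant is absolute. \qed

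\medskip\noindent{\bf Proof of Corollary \ref{cor:cmplx}:}
Put $t=\alpha\hat\rho/5$ and consider an iteration $i$ at which the method does not stop. Condition \eqref{eq:coarse} gives $L_i\le L+t/r_i$, and integration along the segment from $\tx_i$ to $y^g_{i+1}$ then gives $C_i\le L+2t/r_i$. By Lemma~\ref{lem:basic}(a), $\hat\rho<(M_i+L)r_i+t$. Hence
\[
C_i\le L+\frac{2\alpha}{5-\alpha}(M_i+L)\le\frac{3L}2+\frac{\alpha M_i}2.
\]
By induction and \eqref{eq:M}, $M_i\le\max\{\mu,3L/\alpha\}$ throughout the run. If the method does not stop in its first $k\ge2$ iterations, then $R_k\ge\hat\rho/2$. The result follows from \eqref{eq:gen} and $\kappa_k\le cM_kD_k/R_k$. \qed

\subsection{Proof of Theorem \ref{thm:asym}}

In this subsection, constants may depend on the instance and on the parameters. The function $\phi$ is bounded below, and $M_k$ stays between two positive constants because $C_k\le\bar M$.

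Let $e(x):=\|x-y(x;1)\|$ and $e_k:=e(y_k)$. The function $e$ is bounded and Lipschitz continuous on $\dom h$. It is well known that $\|x-y(x;M)\|$ is nonincreasing in $M$ and that $M\|x-y(x;M)\|$ is nondecreasing in $M$ \cite[Theorem 10.9]{Beck}. Thus $r_k$ and $e(\tx_k)$ are within constant factors of each other.

\begin{lemma}\label{lem:summable}
We have $\sum_{k\in\cG}r_k^2<\infty$ and $\sum_{k\in\cB}\tau_ke_k^2<\infty$.
\end{lemma}

\begin{proof}
For $k\in\cG$, Lemma~\ref{lem:three} with $(u,m)=(y_k,\bar M)$ and Lemma~\ref{lem:basic}(d) give
\[
\phi(y_{k+1})+M_kr_k^2/20\le\phi(y_k)+\cO(\tau_k^2).
\]
For $k\in\cB$, put $\Gamma:=\ell_f(\cdot;\tx_k)+h$ and $u:=y(y_k;1)$. The optimality condition for $u$ gives $\inner{\nabla f(y_k)}{y_k-u}+h(y_k)-h(u)\ge e_k^2$, and hence $\Gamma(u)\le\Gamma(y_k)-e_k^2+\cO(\tau_k)$. By \eqref{eq:x} and $1/a_k=M_k\tau_k$,
\[
\Gamma(x_{k+1})\le\Gamma(u)+\frac{D^2}{2a_k}\le\Gamma(y_k)-e_k^2+\cO(\tau_k).
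\]
Convexity of $\Gamma$ then yields $\Gamma(y_{k+1})\le\Gamma(y_k)-\tau_ke_k^2+\cO(\tau_k^2)$. Both $y_k$ and $y_{k+1}$ are within $\tau_kD$ of $\tx_k$, so $\Gamma$ and $\phi$ differ by $\cO(\tau_k^2)$ at these points. Therefore
\[
\phi(y_{k+1})+\tau_ke_k^2\le\phi(y_k)+\cO(\tau_k^2).
\]
Since $\sum_k\tau_k^2<\infty$ by Lemma~\ref{lem:basic}(c), summation proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:asym}:}
(a) For $k\in\cG$ we have $e_{k+1}=\cO(r_k)$. For $k\in\cB$ we have $e_{k+1}\le e_k+\cO(\tau_k)$, and hence
\begin{equation}\label{eq:cube}
e_{k+1}^3\le e_k^3+\epsilon_k,\qquad 0\le\epsilon_k=\cO(\tau_ke_k^2+\tau_k^2).
\end{equation}
By Lemma~\ref{lem:summable}, $\sum_{k\in\cB}\epsilon_k<\infty$.

If $\cG$ is infinite, then $e_{k+1}\to0$ along $\cG$. Summing \eqref{eq:cube} over the iterations following the most recent good one shows that $e_k\to0$.

If $\cG$ is finite, note that $\prod_{i=1}^k(1-\tau_i)=A_1/A_{k+1}\to0$, so that $\sum_k\tau_k=\infty$. Lemma~\ref{lem:summable} then gives $\liminf e_k=0$, and \eqref{eq:cube} again gives $e_k\to0$.

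In both cases, $\|v_{k+1}\|=\cO(r_k)=\cO(e_k+\tau_k)\to0$.

(b) Choose $s$ as in Theorem~\ref{thm:gen}, and let $j=j(k)$ be as in Lemma~\ref{lem:record}. Part (a) of that lemma shows that $j=\Omega(k)$. For large $k$, part (b) gives
\[
\min_{1\le i\le k}\|v_i\|^2\le\frac4{\delta j}\sum_{i\in\cG,\ i\ge\delta j/4}\|v_{i+1}\|^2.
\]
The sum tends to zero by Lemma~\ref{lem:summable}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The upper bounds follow from Corollary~\ref{cor:cmplx}. This section proves the two lower bounds, one in each subsection. Since $N_\alpha\ge1$ and $Q\le P$, we may assume that $P$ exceeds a large constant.

\subsection{The case $\alpha<0.45$}

Put $g=2\hat\rho$. Let $X=[0,\beta]^n$, and let $\tilde f$ have an $(L/2)$-Lipschitz gradient with $\|\nabla\tilde f\|_\infty\le5g$ on $X$. The data $n$, $\beta$ and $\tilde f$ are specified below. On $\R^n\times\R^n$, let $h$ be the indicator of $X\times\{0\}$ and let
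\[
f(x,w)=\tilde f(x)+\frac L2\inner xw.
\]
We identify $\dom h$ with $X$ and start from $y_0=0$.

On $\dom h$ we have $\nabla f=(\nabla\tilde f(x),Lx/2)$. Hence $\bar M\le L$, the lower curvature of $f$ is that of $\tilde f$, and every $L_i$ is at least $L/2$. In particular, $M_i\ge L$ for $i\ge1$. By Lemma~\ref{lem:basic}(c), we can take $\mu$ so small that $\beta\tau_i\le g/L$ for all $i\ge1$. Projection onto $X$ acts coordinatewise, so Lemma~\ref{lem:basic}(d) gives
\begin{equation}\label{eq:slow}
\|y^g_{i+1}-\tx_i\|_\infty\le5g/L,\qquad\|\tx_{i+1}-\tx_i\|_\infty\le6g/L\qquad(i\ge1).
\end{equation}
Also, $\|v_i\|$ is at least the distance from $0$ to $\nabla\tilde f(y^g_i)+N_X(y^g_i)$.

Suppose first that $Q<128$. Take $n=1$, $\beta=\hat D$ and $\tilde f(x)=(2g/\beta)(x-\beta/2)^2$, which is convex and admissible for $P\ge16$. For small $\mu$ we have $x_1=y_1=y_1^g=\tx_1=\beta$. On $[3\beta/4,\beta]$ we have $\tilde f'\ge g$ and $N_X\subset[0,\infty)$, so the method cannot stop there. By \eqref{eq:slow}, it performs at least $L\beta/(24g)=P/48$ iterations. This is $\Omega(P(1+Q))$.

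Suppose now that $Q\ge128$. Take $\beta=32g/m$ and $n=\lfloor(Q/64)^2\rfloor\ge4$, so that $\beta\sqrt n\le\hat D$. Let $\tilde f(x)=g\beta F(x/\beta)$, where
\[
F(\xi)=-\sum_{j=1}^nq(\xi_{j-1})\xi_j,\qquad q(t)=(2t-1)_+^2.
\]
With the conventions $\xi_0=1$ and $\xi_{n+1}=0$,
\begin{equation}\label{eq:chain}
\partial_jF(\xi)=-q(\xi_{j-1})-q'(\xi_j)\xi_{j+1}\in[-5,0]\qquad\forall\xi\in[0,1]^n.
\end{equation}
The Hessian of $F$ exists almost everywhere, and on $[0,1]^n$ its absolute row sums are at most $16$. So $\nabla\tilde f$ is Lipschitz with constant $16g/\beta=m/2$, and the instance is admissible.

If $\xi\ne(1,\dots,1)$, let $j$ be the first index with $\xi_j<1$. Then $\partial_jF(\xi)\le-1$, and the $j$th coordinate of every normal vector is nonpositive. Hence the method can stop only when $y^g_i=(\beta,\dots,\beta)$.

Let $t_j$ be the first index $i$ at which coordinate $j$ of $\tx_i$ exceeds $\beta/2$. By \eqref{eq:chain} and induction, coordinates $j+1,\dots,n$ of $x_i$, $y_i$, $y_i^g$ and $\tx_i$ vanish for $i\le t_j$. Thus the method performs more than $t_{n-1}$ iterations, and \eqref{eq:slow} gives $t_{j+1}-t_j\ge\beta L/(12g)$. Since $\beta L/g=32P/Q$, we conclude that
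\[
N_\alpha\ge(n-2)\frac{8P}{3Q}=\Omega(PQ).
\]
This proves Theorem~\ref{thm:lower}(a). \qed

\subsection{The case $0.45\le\alpha<0.9$}

We work with the limit of AC-ACG as $M_0=\mu\downarrow0$. In our instances, $y(y_0;\mu)$ equals a fixed point $y_1$ for all small $\mu$. The \emph{limit run} starts with $\tx_0=y_0$, $y^g_1=y_1$, $v_1=\nabla f(y_1)-\nabla f(y_0)$, and $C_0$ given by rule I. For $i\ge1$, it uses
\[
\tx_i=y_i,\qquad M_i=\frac1{\alpha i}\sum_{l<i}C_l,\qquad y^b_{i+1}=y_i,
\]
and computes $y^g_{i+1}$, $v_{i+1}$, $C_i$ and $y_{i+1}$ as in AC-ACG. By Lemma~\ref{lem:limit} in the appendix, it suffices to construct long limit runs with large residuals and no ties $C_i=0.9M_i$.

Because $s'<\alpha/(0.9-\alpha)$, we can fix $\eta\in(0,0.05]$ such that $\lambda:=0.45+\eta$ satisfies $2\lambda/\alpha-1\le1/s'$. For $0<\varepsilon\le\eta/101$, let $W$ be the convex function with
\[
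W(0)=0,\qquad W'(t)=\lambda\min\{t_+/\varepsilon,1\}.
\]
The next lemma shows that this function produces a long sequence of bad iterations.

\begin{lemma}\label{lem:trap}
Let $h$ be an indicator function, and suppose that the limit run has $y_l=z$ and $M_l\le101$ for some $l\ge1$. Suppose also that there is $\Delta\ne0$ with
\[
z+t\Delta\in\dom h,\qquad\nabla f(z+t\Delta)=(W'(t)-1)\Delta\qquad\forall t\in[0,1/M_l].
\]
Then $C_i>0.9M_i$ and $\|v_{i+1}\|\ge\|\Delta\|/2$ whenever $l\le i\le l\,(\eta/(101\varepsilon))^{s'}$.
\end{lemma}

\begin{proof}
Assume that $y_i=z$ and $M_l\le M_i\le\eta/\varepsilon$. Then $y^g_{i+1}=z+\Delta/M_i$ and $1/M_i\ge\varepsilon$. Hence $v_{i+1}=(\lambda-1)\Delta$, $L_i=\lambda M_i$, and
\[
C_i=\cC(y^g_{i+1};z)=2M_i^2W(1/M_i)=\lambda(2-\varepsilon M_i)M_i.
\]
Since $\lambda(2-\eta)>0.9$, we get $0.9M_i<C_i\le2\lambda M_i$. So $y_{i+1}=z$ and
\[
M_i\le M_{i+1}=\frac{iM_i+C_i/\alpha}{i+1}\le\Big(1+\frac1{s'(i+1)}\Big)M_i\le\Big(\frac{i+1}i\Big)^{1/s'}M_i.
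\]
By induction, $y_i=z$ and $M_l\le M_i\le101(i/l)^{1/s'}\le\eta/\varepsilon$ throughout the stated range.
\end{proof}

Negative curvature allows us to delay the start of this sequence, and hence to lengthen it.

\begin{lemma}\label{lem:inst}
For every integer $J\ge0$, there is an instance with $D\le101$, $\bar m=\cO(J)$ and $\bar M=\cO(J+1/\varepsilon)$ whose limit run has no ties and satisfies
\[
\|v_{i+1}\|\ge\frac12\qquad\text{for }0\le i\le(J+1)\Big(\frac\eta{101\varepsilon}\Big)^{s'}.
\]
The hidden constants are absolute.
\end{lemma}

\begin{proof}
For $J=0$, let $h$ be the indicator of $[0,1]$, let $f'(t)=W'(t)-1+8(t-1/2)_+$, and let $y_0=1$. Then $\bar m=0$ and $\bar M\le1/\varepsilon+8$. Moreover, $y_1=0$, $|v_1|=4+\lambda$ and $4\le C_0\le9$, so that $4\le M_1\le20$. Lemma~\ref{lem:trap} applies with $l=1$, $z=0$ and $\Delta=1$.

For $J\ge1$, we work in $\R^2\times\R^{J+1}$. Choose $\omega$ with $2\sin(\omega/2)=1/5$ and put
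\[
z_0=0,\qquad z_i=(50\cos i\omega,\,50\sin i\omega,\,\mathbf e_i)\quad(1\le i\le J+1),
\]
where $\mathbf e_i$ is the $i$th unit vector. The vectors $\Delta_i:=z_{i+1}-z_i$ satisfy
\[
\|\Delta_0\|^2=2501,\qquad\|\Delta_i\|^2=102\quad(1\le i\le J),\qquad\|\Delta_{i+1}-\Delta_i\|^2=10\quad(1\le i<J).
\]
Let $h$ be the indicator of the ball of radius $\sqrt{2501}$ about the origin, and let $y_0=0$.

At the points $z_i$ we prescribe the gradients $g_0=-z_1/50$, $g_i=-\Delta_i$ for $1\le i\le J$, and $g_{J+1}=g_J$. We also prescribe the values
\[
f_0=0,\qquad f_{i+1}=f_i+\inner{g_i}{\Delta_i}+\frac{c_i}2\|\Delta_i\|^2\quad(0\le i\le J),
\]
where $c_i=\alpha$ for $i<J$ and $c_J=100\alpha J$. Note that $|f_i|=\cO(J)$. Let $\chi$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. Define
\[
f(x)=\sum_{i=0}^{J+1}\chi(x-z_i)\big[f_i+\inner{g_i}{x-z_i}\big]
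+102\,\chi(x-z_J)\,W\Big(\frac{\inner{\Delta_J}{x-z_J}}{102}\Big).
\]
The points $z_i$ are at least $\sqrt2$ apart, so the cutoffs have disjoint supports. The gradient of $f$ is Lipschitz continuous. Almost everywhere, its Hessian is the sum of a matrix of norm $\cO(J)$ and the positive semidefinite matrix $\chi W''\Delta_J\Delta_J^T/102$, whose norm is at most $1/\varepsilon$. This gives the bounds on $\bar m$ and $\bar M$.

We now follow the limit run. We have $y_1=z_1$ and $9<\|v_1\|<12$. Thus $L_0<0.45\le\alpha$, $C_0=c_0=\alpha$ and $M_1=1$. If $1\le i\le J$, $y_i=z_i$ and $M_i=1$, then
\[
y^g_{i+1}=z_{i+1},\qquad v_{i+1}=g_{i+1},\qquad L_i\le\sqrt{10/102}<0.45,\qquad C_i=c_i.
\]
Consequently, iterations $1,\dots,J-1$ have $C_i<0.9M_i$ and keep $M_i=1$, while iteration $J$ has $C_J>0.9M_J$. It follows that $y_{J+1}=z_J$ and $M_{J+1}=101J/(J+1)\in[50,101]$. Since $\|\Delta_J\|/50<1/4$, Lemma~\ref{lem:trap} applies with $l=J+1$, $z=z_J$ and $\Delta=\Delta_J$.
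\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}(b):}
Replacing $(f,h,y_0,\mu)$ by $(\zeta\beta f(\cdot/\beta),\zeta\beta h(\cdot/\beta),\beta y_0,\zeta\mu/\beta)$ multiplies the iterates by $\beta$, the residuals by $\zeta$, and all curvatures by $\zeta/\beta$. Apply this to the instance of Lemma~\ref{lem:inst} with $\zeta=4\hat\rho$ and $\beta=\hat D/101$.

Take $J=\lfloor\bar cQ\rfloor$ and $1/\varepsilon=\bar cP$, where $\bar c>0$ is a small absolute constant. Since $Q\le P$, the scaled instance has $\bar m\le m$, $\bar M\le L$ and $D\le\hat D$. Since $P$ is large, $\varepsilon\le\eta/101$. The residuals of the limit run are at least $2\hat\rho$ for $\Omega((J+1)P^{s'})=\Omega((1+Q)P^{s'})$ iterations. Lemma~\ref{lem:limit} completes the proof. \qed

\section{Concluding remarks}\label{sec:conc}

This paper shows that, for $\alpha<0.45$, the convergence rate of AC-ACG is governed by observed quantities alone. It also determines the worst-case complexity exponent, uniformly in the floor, for every $\alpha<0.9$.

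Several questions remain. First, Theorem~\ref{thm:lower}(b) leaves a subpolynomial gap, so we do not know whether Theorem~\ref{thm:main} holds at $\alpha=0.45$. Second, for $\alpha\ge0.9$ we have proved convergence but no rate. Third, Theorem~\ref{thm:main} is valid on unbounded domains, but an a priori complexity bound there would require control of $D_k$. Fourth, our lower bounds use a small floor, and they do not exclude a better first term in \eqref{eq:new} when $\mu/\bar M$ is fixed.

\appendix
\section{A technical result}

The following lemma justifies the use of the limit run in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:limit}
Let $\nabla f$ be continuous, let $D$ be finite, and let $y(y_0;\mu)=y_1$ for all small $\mu>0$. Suppose that the limit run has $\|v_{i+1}\|>\hat\rho$ for $0\le i<k$ and $C_i\ne0.9M_i$ for $1\le i<k$. Then, for all small $\mu>0$, AC-ACG with rule I and $M_0=\mu$ does not stop in its first $k$ iterations.
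\end{lemma}

\begin{proof}
Since $A_0=0$ and $a_0=1/\mu$, the actual run has $\tx_0=y_0$ and $x_1=y^b_1=y^g_1=y_1$. Its first residual converges to that of the limit run as $\mu\downarrow0$. The number $C_0$ is the same in both runs, and it is positive because $\nabla f(y_1)\ne\nabla f(y_0)$. Hence $M_i\ge C_0/(\alpha i)$ for $i\ge1$. By Lemma~\ref{lem:basic}(c) and (d), $\tau_i$, $\tx_i-y_i$ and $y^b_{i+1}-y_i$ tend to zero for each fixed $i\ge1$.

Assume inductively that $1\le i<k$ and that $y_i$ and $C_0,\dots,C_{i-1}$ converge to their values in the limit run. Then so do $M_i$ and $\tx_i$. By continuity of $y(\cdot;\cdot)$, so do $y^g_{i+1}$ and $v_{i+1}$, and the method does not stop at iteration $i$ for small $\mu$. The limiting residual is nonzero, so the limits of $y^g_{i+1}$ and $\tx_i$ are distinct, and $C_i$ converges as well. Because there is no tie, step 4 takes the same branch in both runs for small $\mu$. Thus $y_{i+1}$ converges, which completes the induction.
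\end{proof}

\end{document}
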